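# A SHORT PROOF OF NOWAK'S ESTIMATE FOR TWO-LAYER FEEDFORWARD NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nowak constructed sigmoidal networks with two hidden layers that approximate a continuous function $f$ on $[0,1]^d$ with $L^1$ error at most $\omega_f(\sqrt d/n)+\|f\|_\infty\,O(n^{d-r})$, where $n^r$ is the weight in the first layer. We give a short elementary proof of this theorem, for the same networks and under the same hypotheses. The two long integral estimates of the original proof are replaced by one estimate for a single unit. The resulting remainder is explicit and valid for every $n$.

**Keywords:** neural networks, sigmoidal function, modulus of continuity, rate of approximation.

**Mathematics Subject Classification:** Primary 41A25, 41A35; Secondary 41A63, 92B20.

## 1. INTRODUCTION

The density theorems of the late 1980s ([3, 4]) show that sigmoidal networks can approximate every continuous function on a cube, but they do not supply the weights. With two hidden layers there is a natural way to find them: the first layer tests inequalities between the coordinates and given thresholds, and the second tests whether all these inequalities hold. Early constructions with two hidden layers can be found in [1, 2, 5].

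Nowak [8] defined explicit operators of this kind, with the same activation function in all units, and estimated their error in $L^1$. Most of his proof is taken up by two integral estimates ([8, Lemmas 4.2 and 4.3]). In each, the cube is cut into $n^d$ cells, pairs consisting of a cell and a unit are regrouped by their relative position, and near and distant positions are counted and estimated separately. The second estimate also distinguishes $2^d-1$ sign patterns. We know of no later proof of the theorem.

The purpose of this note is to remove all these decompositions. The sum of Nowak's two integrals is just the sum, over the units of the second layer, of the $L^1$ distance from the unit to the indicator of an orthant. A fixed unit involves only $d$ hyperplanes, so its distance can be estimated on the whole cube at once, without reference to the rest of the grid.

From [8] we keep the comparison with a step function and the margin $1/4$ in the second layer. Comparing a unit with an indicator away from thin slabs is a familiar device; see Langer [6, Lemma 4] for boxes and the logistic function. Lin [7, Propositions 1 and 2] passes from an error $\varepsilon$ for one unit to a remainder $\|f\|_\infty n^d\varepsilon$, for networks with the Heaviside function in the first layer. Those results concern other networks. We borrow the ideas, but the proof below uses no result from the literature.

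## 2. PRELIMINARIES

Inequalities between vectors of $\mathbb R^d$, the integer part $[x]$ and the shift $\alpha-1$ are understood coordinatewise. Put $|\alpha|:=\alpha_1+\dots+\alpha_d$ and $J_n:=\{0,\dots,n-1\}^d$. Norms of functions are taken over $[0,1]^d$, and

$$\omega_f(\delta):=\sup\{|f(x)-f(y)| : x,y\in[0,1]^d,\ \|x-y\|_2\le\delta\}.$$

**Definition 2.1.** *By a* sigmoidal function *we mean a non-decreasing map $\sigma\colon\mathbb R\to[0,1]$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$.*

## 3. THE MAIN RESULT

From now on, $\sigma$ is a sigmoidal function, and $s\ge1$ and $r>d$ are fixed integers.

**Definition 3.1** ([8]). *For $n\ge1$, $\alpha\in J_n$ and a continuous $f\colon[0,1]^d\to\mathbb R$, let*

$$\sigma_\alpha^n(x):=\sigma\bigg(n^s\Big(\frac12-d+\sum_{k=1}^d\sigma\Big(n^r\big(x_k-\frac{\alpha_k}{n}\big)\Big)\Big)\bigg),$$

$$c_\alpha:=\sum_{\beta\in J_n;\ \alpha-1\le\beta\le\alpha}(-1)^{|\alpha-\beta|}f\Big(\frac\beta n\Big),\qquad B_nf:=\sum_{\alpha\in J_n}c_\alpha\sigma_\alpha^n.$$

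**Theorem 3.2** ([8, Theorem 3.3]). *Suppose that $1-\sigma(n^s)=O(n^{-r})$ and $\sigma(-n^s)=O(n^{-r})$. There are numbers $\xi_n(\sigma)\ge0$ with $\xi_n(\sigma)=O(n^{d-r})$, and hence $\xi_n(\sigma)\to0$, such that*

$$\|B_nf-f\|_{L^1}\le\omega_f\Big(\frac{\sqrt d}{n}\Big)+\|f\|_\infty\,\xi_n(\sigma)$$

*for every $n\ge1$ and every continuous $f\colon[0,1]^d\to\mathbb R$.*

## 4. THE PROOF OF THE MAIN RESULT

Let $\chi_\alpha^n$ be the indicator of the orthant $\{x:\alpha\le nx\}$. Replacing each $\sigma_\alpha^n$ by $\chi_\alpha^n$ turns $B_nf$ into a step function, as observed in [8, Remark 4.1].

**Remark 4.1.** *If $x\in[0,1)^d$, then $\sum_{\alpha\in J_n}c_\alpha\chi_\alpha^n(x)=f([nx]/n)$.*

*Proof.* With $\mu:=[nx]\in J_n$, the sum is $\sum_{0\le\alpha\le\mu}c_\alpha$. It involves $f(\beta/n)$ only for $0\le\beta\le\mu$, with the coefficient

$$\prod_{k=1}^d\ \sum_{j=\beta_k}^{\min\{\beta_k+1,\,\mu_k\}}(-1)^{j-\beta_k}.$$

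The $k$-th factor is $1$ if $\beta_k=\mu_k$, and $1-1=0$ otherwise. $\square$

Using the limits of $\sigma$, choose $T\ge0$ so that $\sigma(t)\le\frac14$ for $t<-T$ and $\sigma(t)\ge1-\frac1{4d}$ for $t>T$. Put

$$\varepsilon_n:=\max\Big\{\sigma\Big(-\frac{n^s}4\Big),\ 1-\sigma\Big(\frac{n^s}4\Big)\Big\},\qquad \eta_n:=\frac{2dT}{n^r}+\varepsilon_n.$$

**Lemma 4.2.** *For all $n\ge1$ and $\alpha\in J_n$ we have $\|\sigma_\alpha^n-\chi_\alpha^n\|_{L^1}\le\eta_n$.*

*Proof.* Write $t_k:=n^r(x_k-\alpha_k/n)$ and $u:=\frac12-d+\sum_{k}\sigma(t_k)$, so that $\sigma_\alpha^n(x)=\sigma(n^su)$. The points of the cube at which some $|t_k|\le T$ lie in $d$ slabs of width $2T/n^r$. Since $|\sigma_\alpha^n-\chi_\alpha^n|\le1$, they contribute at most $2dT/n^r$ to the norm. At any other point there are two possibilities.

- Every $t_k>T$. Then $\chi_\alpha^n(x)=1$ and $u\ge\frac12-d+d\big(1-\frac1{4d}\big)=\frac14$.
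- Some $t_k<-T$. Then $\chi_\alpha^n(x)=0$ and $u\le\frac12-d+(d-1)+\frac14=-\frac14$.

In both cases $|\sigma_\alpha^n(x)-\chi_\alpha^n(x)|\le\varepsilon_n$ by the monotonicity of $\sigma$, so these points contribute at most $\varepsilon_n$. $\square$

*Proof of Theorem 3.2.* Since $\|x-[nx]/n\|_2\le\sqrt d/n$, Remark 4.1 and Lemma 4.2 give

$$\begin{aligned}\|B_nf-f\|_{L^1}&\le\Big\|\sum_{\alpha\in J_n}c_\alpha\chi_\alpha^n-f\Big\|_{L^1}+\sum_{\alpha\in J_n}|c_\alpha|\,\|\sigma_\alpha^n-\chi_\alpha^n\|_{L^1}\\&\le\omega_f\Big(\frac{\sqrt d}n\Big)+\eta_n\sum_{\alpha\in J_n}|c_\alpha|.\end{aligned}\tag{1}$$

The last sum has $n^d$ terms, each at most $2^d\|f\|_\infty$. The required inequality therefore holds with

$$\xi_n(\sigma):=(2n)^d\eta_n=(2n)^d\Big(\frac{2dT}{n^r}+\varepsilon_n\Big).\tag{2}$$

For $n\ge4$, the integer $m:=[n/4]$ satisfies $m\ge n/8$ and $m^s\le n^s/4$. By monotonicity and the hypothesis,

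$$\varepsilon_n\le\max\{\sigma(-m^s),\,1-\sigma(m^s)\}=O(m^{-r})=O(n^{-r}).$$

Hence $\xi_n(\sigma)=O(n^{d-r})$. $\square$

Inequality (1) also shows that the remainder can be absorbed into the main term.

**Remark 4.3.** *Under the hypotheses of Theorem 3.2, every non-constant continuous $f$ satisfies*

$$\|B_nf-f\|_{L^1}\le\big(1+O(n^{d-r})\big)\,\omega_f\Big(\frac{\sqrt d}n\Big),$$

*where the implied constant may depend on $f$.*

*Proof.* We have $c_0=f(0)$. If $\alpha_k\ge1$ for some $k$, pairing the terms of $c_\alpha$ that differ only in $\beta_k$ gives $|c_\alpha|\le2^{d-1}\omega_f(1/n)$. Thus (1) yields

$$\|B_nf-f\|_{L^1}\le\Big(1+\frac{\xi_n(\sigma)}2\Big)\,\omega_f\Big(\frac{\sqrt d}n\Big)+|f(0)|\,\eta_n.$$

Dividing a segment into $n$ equal parts shows that $0<\omega_f(\sqrt d)\le n\,\omega_f(\sqrt d/n)$. As $\eta_n=O(n^{-r})$, the last term is $O(n^{1-r})\,\omega_f(\sqrt d/n)$. $\square$

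## 5. EXAMPLES

Formula (2) is easy to evaluate. For the Heaviside function we may take $T=0$, and $\varepsilon_n=0$. Thus $\xi_n(\sigma)=0$, which recovers the estimate in [8, Section 5].

For the logistic function $\sigma(t)=1/(1+e^{-t})$ we have $\sigma(-t)=1-\sigma(t)\le e^{-t}$. We may take $T=\ln(4d)$, and $\varepsilon_n\le e^{-n^s/4}$. Consequently, for every $n\ge1$,

$$\|B_nf-f\|_{L^1}\le\omega_f\Big(\frac{\sqrt d}n\Big)+(2n)^d\Big(\frac{2d\ln(4d)}{n^r}+e^{-n^s/4}\Big)\|f\|_\infty.$$
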